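# The Error–Computation Tradeoff of Hashed Nearest-Neighbor Attention on Arbitrary Point Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient point transformers replace the $k$-nearest-neighbor ($k$-NN) graph by a few hash tables, each computing attention inside blocks of size $B$. For nearly uniform clouds and a fixed interaction radius, the error is known to fall exponentially with the number of tables. We study exact $k$-NN neighborhoods on worst-case clouds in $\mathbb R^d$, with $d$ fixed, $B\ge k$, and tables that may depend arbitrarily on the data. Exponential decay holds for every planar cloud, but fails in every dimension $d\ge4$. In $\mathbb R^4$, the number of tables needed to miss at most an $\epsilon$ fraction of the neighbor pairs is $1+\min\{(k/(\epsilon B))^{1/3},(k^2/B)^{1/4}\}$, up to a factor polylogarithmic in $k$. As $d$ grows, the two exponents tend to $1$ and $1/2$. For exact coverage by a bounded number of tables, the threshold exponent of $B$ in terms of $k$ is $1$ in the plane and $2$ for all $d\ge4$. None of the bounds depends on the number of points or their spread. The optimal rate in dimension three is not determined.

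## 1. Introduction

Learning tasks on point clouds often have a local inductive bias: each point interacts with a few nearby points. Graph neural networks express this through a $k$-NN graph, which adapts to the local density but leads to irregular memory access. Hashing-based transformers instead permute the points, cut them into equal blocks, compute dense attention in each block, and repeat with several permutations [1–4].

Miao et al. [1] analyzed the error of this approach as a function of its cost. They showed that OR & AND locality-sensitive hashing (LSH) reduces the error exponentially, whereas random Fourier features reduce it only in inverse proportion to the cost. Their theorem assumes a kernel with a single support radius and a condition on the distribution of distances, which nearly uniform clouds satisfy.

Their numerical study and their graph baselines, however, define locality by the 64 nearest neighbors. On a nonuniform cloud this is a different notion, because the radius changes from point to point. This raises a basic question: can a few block-diagonal passes replace the $k$-NN graph of *every* cloud?

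We study this question for the best possible tables. In the plane, which contains the $\eta$–$\phi$ coordinates used in [1], exponential decay needs no density assumption. From dimension four on, no hash family, space-filling curve or learned permutation achieves it in the worst case. We find the polynomial law that replaces it in $\mathbb R^4$, in the limit of large dimension, and for every $d\ge4$ when the number of tables is a sufficiently large constant.

## 2. Preliminaries

**Nearest-Neighbor Attention.** A cloud is a set $P\subset\mathbb R^d$ of $n>k$ points with distinct pairwise distances. Let $N(x)$ be the $k$ other points nearest to $x$, and let $N[x]=N(x)\cup\{x\}$. The *ball of $x$* is the smallest closed ball centered at $x$ that contains $N(x)$. Every point acts as a query and as a key. The $nk$ query–key pairs $(x,y)$ with $y\in N(x)$ are the *edges*.

**Hash Tables.** A *tile* is a product $X\times Y$ of a set of queries and a set of keys. A *table of block size $B$* is a family of tiles $X_i\times Y_i$ with $|X_i|,|Y_i|\le B$, in which the $X_i$ are disjoint and the $Y_i$ are disjoint. As in [1], queries and keys may be bucketed separately.

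After merging and padding, a table consists of $O(1+n/B)$ blocks of size $B\times B$. So $m$ tables cost $F=\Theta(nmB)$ kernel evaluations when $B\le n$. A table of block size $cB$ can be replaced by $\lceil c\rceil$ tables of block size $B$: cut both sides of each tile into $\lceil c\rceil$ pieces and pair them cyclically. We use this without further comment.

**Error.** The error of a collection of tables is the fraction of edges lying in no tile. Let
$$T_d(k,B,\epsilon)$$
be the least $m$ such that every cloud in $\mathbb R^d$ has $m$ tables of block size $B$ with error at most $\epsilon$. If the attention weights lie between two positive constants on edges and vanish elsewhere, error $\epsilon$ corresponds to a mean squared error $\Theta(\epsilon k/n)$ in the sense of [1].

**Two Classical Tools.**

- *Shallow cuttings* [5]. Take $N$ nonvertical hyperplanes in $\mathbb R^D$ and $1\le r\le N$. The points with at most $N/r$ hyperplanes below them can be covered by $O(r^{\lfloor D/2\rfloor})$ possibly unbounded simplices, each with interior crossed by at most $N/r$ hyperplanes.
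- *Planar separators* [6]. For $R\ge1$, one can delete $O(N/\sqrt R)$ vertices of an $N$-vertex planar graph so that every component has at most $R$ vertices.

**Notation.** Throughout, $d\ge2$ is fixed, $B\ge k\ge1$ are integers, and $0\le\epsilon\le1/2$, with $1/0=\infty$. Logarithms have base 2. The positive constants $c,C$ and those in $O(\cdot)$ depend only on $d$, unless indicated otherwise.

## 3. Error-Computation Analysis for $k$-NN Attention

The results of this section give three conclusions.

1. In every dimension, error $O(nk/F)$ is attainable once the number of tables exceeds a constant.
2. For $d\ge4$, the worst-case error decays only polynomially until coverage is almost exact.
3. In the plane, it decays exponentially in the number of tables.

All proofs are in Appendix A.

### 3.1 Bounds in Every Dimension

**Theorem 3.1 (Tradeoff without density assumptions).**
$$T_d(k,B,\epsilon)\le C\Big(1+\frac{k}{\epsilon B}\Big),\qquad T_d(k,B,0)\le C\Big(1+\frac{k}{\sqrt B}\Big)\Big(1+\frac{\log 2k}{\log(2+B/k^2)}\Big).$$

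The tables for the first bound are built without knowing the $k$-NN graph. In each fixed dimension, both polynomial exponents can be lowered.

**Theorem 3.2 (Dimension-dependent tradeoff).** Let $d\ge3$ and $s=\lceil d/2\rceil$. Then
$$T_d(k,B,\epsilon)\le C\Big(1+\Big(\frac{k}{\epsilon B}\Big)^{\frac{s-1}{s+1}}\Big)\log^4\frac2\epsilon,\qquad T_d(k,B,0)\le C\Big(1+\Big(\frac{k^2}{B}\Big)^{\frac{s-1}{2s}}\Big)\log^4 2k .$$

### 3.2 A Polynomial Barrier from Dimension Four

**Theorem 3.3 (Lower bounds for all tables).**

(a) For $d\ge4$,
$$T_d(k,B,\epsilon)\ge c\min\Big\{\Big(\frac{k}{\epsilon B}\Big)^{1/3},\Big(\frac{k^2}{B}\Big)^{1/4}\Big\}.$$

(b) For each $\delta\in(0,1)$ there are $d_\delta$ and $c_\delta>0$ such that, for $d\ge d_\delta$,
$$T_d(k,B,\epsilon)\ge c_\delta\min\Big\{\frac{k}{\epsilon B},\frac{k}{\sqrt B}\Big\}^{1-\delta}.$$

For $d=4$, part (a) matches Theorem 3.2 within a factor $O(\log^4 2k)$, since at least one table is always needed. Part (b) shows that the exponents in Theorem 3.1 are the best that hold in all dimensions.

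The case closest to practice is a fixed number $m$ of tables. Let $d\ge4$ and let $m$ be a sufficiently large constant. Then Theorems 3.1 and 3.3 show that the optimal worst-case error is
$$\Theta_m(k/B)\qquad\text{for } k\le B\le c_mk^2 .$$
Exact coverage therefore needs $B=\Omega_m(k^2)$. Conversely, $O(1/\delta)$ tables suffice when $B\ge k^{2+\delta}$ and $0<\delta<1$. A bounded number of tables thus pays quadratically in $k$ for $k$ interactions per point.

### 3.3 Exponential Decay in the Plane

**Theorem 3.4 (Planar tradeoff).** Let $\ell=\log(2\min\{k,1/\epsilon\})$. Then
$$\frac{c\,\ell}{\log(2\ell B/k)}\ \le\ T_2(k,B,\epsilon)\ \le\ C\Big(1+\frac{\ell}{\log(2B/k)}\Big).$$

Once $m$ exceeds a constant, $m$ tables attain error $(k/2B)^{\Omega(m)}$ on every planar cloud. With $B=k$, exact coverage takes $O(\log 2k)$ tables. For large fixed $m$, the block size needed for exact coverage is $k^{1+\Theta(1/m)}$ as $k\to\infty$.

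## 4. Constructing the Tables

### 4.1 Density-Adaptive Blocks

Let $D$ be the odd number in $\{d+1,d+2\}$, and scale the cloud to have diameter less than $1/(2D)$. For $j=0,\dots,D-1$, take the dyadic cubes of side at most 1, shifted by $(j/D)(1,\dots,1)$, as in [7]. The occupied cubes, with an added root, form a tree in which each node has at most $2^d$ children. We truncate it at a sufficiently large depth, so that its leaves correspond to the points.

Given weights $\omega:P\to[0,\infty)$ and $\theta>0$, process a tree from the leaves upward. Mark a node when the points below it that are not below an earlier mark have weight at least $\theta$. Delete the marked nodes, and group the leaves by component. Marked leaves become singletons. This gives a partition of $P$.

**Lemma 4.1.** There is a number $w=O(k)$ such that every key has at most $w$ edges and the following holds. The queries can be split into $D$ classes, one for each tree, so that for all $\omega$ and $\theta$, all but at most $w\,\omega(P)/\theta$ queries $x$ of class $j$ have $N[x]$ inside one part of the $j$th partition, and that part has weight less than $\theta$.

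### 4.2 Groups for Exact Coverage

Applying Lemma 4.1 recursively would use about $\log n$ levels. We remove the dependence on $n$ by giving each query a deadline as soon as another query sharing one of its keys has been handled.

**Lemma 4.2.** For every $R\ge2$, the queries can be partitioned into groups of size $O(Rk)$, and the groups given $O(1+\log 2k/\log R)$ colors, so that distinct groups of the same color have no key in common.

Groups of one color can share tables, so it remains to cover a single group. For Theorem 3.2 we use one shallow cutting to replicate queries and a second to replicate keys. For Theorem 3.4 we classify keys by degree and move the queries through these classes in a pipeline.

### 4.3 Uneven Replication Removes the Barrier

With $m$ tables, no query appears in more than $m$ tiles. This restriction is what makes Theorem 3.3 possible.

**Proposition 4.3.** The edges of every cloud in $\mathbb R^d$ can be covered by $O(n/k)$ tiles of size at most $k\times k$.

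Dense tiles therefore compute exact $k$-NN attention at cost $O(nk)$, provided that some points may be copied much more often than others.

## 5. Related Work

**Hashing and Serialization.** Reformer [2], SMYRF [3], HEPT [1] and Point Transformer V3 [4] compute attention in blocks after reordering the input. Our lower bounds do not contradict the analysis in [1], which concerns a fixed radius. Wolfson and Wagner [8] approximate positional biases by random block-diagonal masks. Chávez [9] treats candidate generation as a block cover of the $k$-NN graph and relates its cost to the clustering of the graph. We know of no earlier sharp worst-case tradeoff between the number of tables, the block size and the fraction of missed $k$-NN edges.

**Decompositions of Geometric Graphs.** The bounded overlap of $k$-NN balls is used by Miller et al. [10], whose separators yield one table with error $O((k/B)^{1/d})$. Lemma 4.1 adapts the reduction of Dvořák and Norin [11] from shifted hierarchies to tree decompositions. Their colorings, sharpened by Liu and Norin [12], control the diameter of clusters, whereas we need to control their size. Lemma 4.2 is related to the clustered colorings of Alon et al. [13]. Shallow cuttings were combined with planar separators in [14], and the random priorities in Appendix A.3 are min-wise hashing [15].

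**Incidence Constructions.** Squaring a linear equation to turn incidences into halfspace containments is due to Erickson; see [16, Remark 3.11]. We apply this idea to the standard point–line grid and its polynomial analogues, and embed the result in the $k$-NN graph of a single cloud.

## 6. Conclusion

For exact $k$-NN attention with $B\ge k$, the exponential advantage of hashing extends to all planar clouds and fails in the worst case from dimension four on. Uneven replication restores cost $O(nk)$ in every fixed dimension.

The results have three limitations. First, when the number of tables grows, we do not determine the rate for $d=3$ or the exact exponents for a given $d\ge5$. Second, the hard clouds place many keys very near the boundaries of neighbor balls, so the lower bounds concern exact neighborhoods. Third, we count tables rather than the time needed to find them. Except for the first bound of Theorem 3.1, our constructions use the $k$-NN graph.

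## Appendix A. Theoretical Results

### A.1 Proofs for Section 4

**Proof of Lemma 4.1.** We first show that every $z\in\mathbb R^d$ lies in $O(k)$ balls. Cover space by $O(1)$ cones with apex $z$ and angular diameter less than $\pi/3$. In one cone, consider the centers whose balls contain $z$, and let $x$ be the farthest from $z$. All these centers are within distance $|x-z|$ of $x$, so they belong to $N[x]$. There are therefore at most $k+1$ in each cone. This also bounds the number of edges at a key.

Let the ball of $x$ have radius $r_x$, and take the largest integer $i\ge0$ with $2r_x<2^{-i}/D$. Since $D$ is odd, parallel grid hyperplanes of level $i$ from different shifts are at least $2^{-i}/D$ apart. In each coordinate, the ball thus meets hyperplanes of at most one shift. As $D>d$, some shift has a cube $Q_x$ of side $2^{-i}\le4Dr_x$ containing the ball. Put $x$ in the class of that shift.

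Let $S_x$ be the subtree formed by the paths from $Q_x$ to the leaves in $N[x]$. Suppose a cube $Q$ of side $a$ belongs to $S_x$. Then the ball of $x$ meets $Q$ and has radius at least $a/(4D)$. It therefore covers volume $\Omega(a^d)$ within distance $a$ of $Q$. By the overlap bound, each node belongs to at most $w=O(k)$ subtrees $S_x$.

At most $\omega(P)/\theta$ nodes are marked. Each remaining component has weight less than $\theta$, because its top node is unmarked. Every query whose subtree avoids the marks has the required property. ∎

**Proof of Lemma 4.2.** We use separate colors for each class. Within a class, call two queries adjacent if they share a key. This graph has degrees at most $\Delta=kw$. Let $h$ be the least integer with $R^{h-1}\ge4\Delta$, and let $A=2Rw$.

We assign queries to groups in stages $j=0,1,\dots$. At the start of stage $j$, an unassigned query has weight $R^{j-i-h}$, where $i$ is the first stage in which a query adjacent to it was assigned. Its weight is zero if there was no such stage. We maintain two invariants:

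- every weight is at most 1;
- every component $U$ of unassigned queries has weight at most $A$.

For each $U$, apply Lemma 4.1 with these weights restricted to $U$ and with $\theta=w$. Form one group from the exceptional queries in $U$ and the queries of weight 1 in $U$. There are at most $A$ of each kind. If there are none, use any single query of $U$.

Adjacent nonexceptional queries lie in the same part, so each remaining component has old weight less than $w$. Its weight at the next stage is at most
$$Rw+2A\Delta R^{1-h}\le A .$$
The surviving weights were at most $1/R$, so the first invariant also persists.

Adjacent queries are consequently assigned at most $h$ stages apart. If they are assigned in the same stage, they are in the same group. Color each group by its stage modulo $h+1$. ∎

**Proof of Proposition 4.3.** For each class, use unit weights and $\theta=k+1$. No leaf is marked, and there are $O(n/k)$ parts, each with at most $k$ keys. Pair each part with all queries of the class that have a neighbor in it.

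Such a query either belongs to the part, or its subtree contains a marked node adjacent to the part's tree component. Each marked node is adjacent to at most $2^d+1$ components. The query lists thus have total length at most $n+(2^d+1)wn/(k+1)=O(n)$. Cut them into pieces of size at most $k$. ∎

### A.2 Proof of Theorem 3.1

For $\epsilon>0$, apply Lemma 4.1 with unit weights and $\theta=Dw/\epsilon$. The $D$ partitions give tables of block size at most $\theta$ that cover all edges of all but $\epsilon n$ queries. Passing to block size $B$ gives the first bound.

For exact coverage with $B\ge k^2$, apply Lemma 4.2 with $R=1+B/k^2$. A group and all its keys form a tile with sides $O(Rk^2)=O(B)$. Each color needs $O(1)$ tables.

For $B<k^2$, take $R=2$, so that a group has $O(k)$ queries and $O(k^2)$ edges. Let $t=\lceil k/\sqrt B\rceil$. Keys with at most $t$ edges to the group are covered by $t$ *star tables*: in the $a$th table, each such key joins its $a$th query. These tiles have one query and at most $k$ keys.

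The other keys number $O(k^2/t)$. With the group they form one tile, which needs $O(1+k^2/(tB))=O(t)$ tables. Multiplying by the $O(\log2k)$ colors completes the proof. ∎

### A.3 Proof of Theorem 3.2

Enlarge each ball slightly, so that it contains the same keys and has none on its boundary. Under the lift $y\mapsto(y,-|y|^2)$, lying in a ball means lying above a hyperplane in $\mathbb R^{d+1}$. Shallow cuttings and point–hyperplane duality give the following for every $r\ge1$.

> **(SC)** Any set of $N$ queries has $O(r^s)$ subsets of size $O(N/r)$ such that, for each key with between 1 and $N/r$ neighbors in the set, one subset contains all these neighbors. The same holds with queries and keys exchanged.

**Lemma A.1.** Let $r\ge2$ and $0<\eta\le1/2$. Let $X$ consist of $O(k)$ queries and $Y$ of at most $Br^{s+1}$ keys. Then $O(r^{s-1}\log r\,\log^2(1/\eta))$ tables cover all but $2\eta k|X|$ of the edges between $X$ and $Y$.

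*Proof.* We first find a set $X'$ containing at least half of $X$, and tiles with sides $O(B)$ covering all edges between $X'$ and $Y$. Every query and key will lie in at most $L=O(r^{s-1}\log r)$ tiles.

**Replicating queries.** At most $rk$ keys have more than $|X|/r$ neighbors in $X$. They are covered by $\lceil r\rceil$ tiles.

By (SC), the other keys with a neighbor in $X$ split into $O(r^s)$ sets $Y_a$, where the neighbors of $Y_a$ lie in a set $X_a$ of size $O(|X|/r)$. Subdivide so that $|Y_a|\le Br$, which adds at most $r^s$ sets. Since $\sum_a|X_a|=O(r^{s-1}|X|)$, at least half of the queries lie in $O(r^{s-1})$ sets $X_a$. These form $X'$.

**Replicating keys.** Fix $a$, consider only queries in $X_a\cap X'$, and start with $Z=Y_a$. If $|Z|\le B$, use one tile and stop. Otherwise apply (SC) to $Z$, obtaining $O(r^s)$ subsets of size $O(|Z|/r)=O(B)$. At least half of $Z$, say $Z'$, consists of keys lying in $O(r^{s-1})$ subsets. Cover the edges to $Z'$ as follows.

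- A query with between 1 and $|Z|/r$ neighbors in $Z$ is assigned to one subset containing them. Each subset, intersected with $Z'$, forms a tile with its assigned queries.
- The queries with more neighbors are paired with all of $Z'$, cut into pieces of size at most $B$. For such a query $x$, this uses at most $2|Z|/B\le 2r|N(x)\cap Y_a|/B$ tiles.

Remove $Z'$ and repeat. There are $O(\log r)$ rounds.

Each key is handled once and lies in $O(r^{s-1})$ tiles. Since $\sum_a|N(x)\cap Y_a|\le k\le B$ and $s\ge2$, each query of $X'$ lies in $O(r^{s-1}\log r)$ tiles.

**From tiles to tables.** Order the tiles randomly, and keep each query and each key only in its first tile. This produces a table of block size $O(B)$. An edge survives if a fixed tile covering it comes first among the at most $2L$ tiles containing one of its endpoints. This has probability at least $1/(2L)$. Hence some $O(L\log(1/\eta))$ tables miss at most an $\eta$ fraction of the edges between $X'$ and $Y$.

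Repeat with $X\setminus X'$. After $\lceil\log(1/\eta)\rceil$ repetitions, at most $\eta|X|$ queries remain. ∎

**The first bound.** Let $\epsilon>0$. In each class, apply Lemma 4.1 with unit weights and $\theta_0=2Dw/\epsilon$. Discard the exceptional queries, of which there are at most $\epsilon n/2$ in total.

At stage $j\ge1$, each remaining query $x$ has $N[x]$ inside a current part $\Pi$ of size less than $\theta_{j-1}$. Apply Lemma 4.1 with weight $\mathbf 1_\Pi$ and threshold $\theta_j=\theta_{j-1}/2$. The at most $2w$ remaining queries of $\Pi$ that are exceptional form a group. Refine $\Pi$ by the new partition.

After $O(\log(2/\epsilon))$ stages we have $\theta_j\le k+1$, so no query remains. Groups of the same stage and class have disjoint key sets, each of size less than $\theta_0$. Apply Lemma A.1 to each group with $\eta=\epsilon/4$ and $r=2+(\theta_0/B)^{1/(s+1)}$. Since $\log r=O(\log(2/\epsilon))$, the bound follows.

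**The second bound.** Apply Lemma 4.2 with $R=2$, and let $r=2+C(k^2/B)^{1/(2s)}$. In a group $X$, cover the keys of degree at most $r^{s-1}$ by star tables. The other keys number $O(k^2/r^{s-1})$, which is at most $Br^{s+1}$ for large $C$. Lemma A.1 with $\eta=1/(4k|X|)$ misses fewer than one edge. Multiplying by the $O(\log2k)$ colors gives the bound. ∎

### A.4 Proof of Theorem 3.3

Both this proof and the planar lower bound use the following observation.

> **Embedding principle.** Take at most $k/2$ *centers* and a finite multiset of keys. Suppose each center has at most $k/2$ *designated* keys, all strictly closer to it than the other keys. After a small generic perturbation, every designated pair is an edge of the cloud formed by the centers and keys.

Indeed, fewer than $k$ other points can be closer to a center than one of its designated keys. The same holds for a union of distant copies, so $n$ may be arbitrarily large. Tables on the union restrict to tables on each copy.

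**Lemma A.2.** Let $p\ge2$, $J\ge2$ and $R\ge1$ be integers, and let $a,b\ge1$. Let $Z\subset\mathbb Z^J$ be finite, and let $\lambda_1,\dots,\lambda_t$ be integer linear forms with nonzero first coefficients that map $Z$ into $[R]=\{1,\dots,R\}$. For uniform $z\in Z$, suppose that:

- any one form takes a prescribed value with probability at most $a/R$;
- any $p$ distinct forms take prescribed values with probability at most $(b/R)^p$.

Put $M=\lfloor kR/(12a)\rfloor$, and assume
$$tR\le k/2,\qquad M\ge B(4tb)^{p/(p-1)},\qquad M\ge t^2R\log4k.\tag{1}$$
Then some cloud in dimension $\binom{J+2}2-2$ has error at least $1/(16R)$ under any collection of at most $t/(4p+6)$ tables of block size $B$.

*Proof.* Sample $M$ keys independently and uniformly from $Z$. Join key $z$ to the $t$ elements $(i,\lambda_i(z))$ of $Q=[t]\times[R]$. We use the following Chernoff bound: a sum of independent $[0,1]$ variables is at least $u$ with probability at most $2^{-u}$, whenever $u$ is at least six times its mean.

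**Degrees.** Each element of $Q$ has expected degree at most $k/12$. The last condition in (1) forces $k\ge24$. So the probability that some degree exceeds $k/2$ is at most $(k/2)2^{-k/2}<1/2$.

**No dense tiles.** For nonempty $A\subseteq Q$, put
$$\nu=|A|/(tR),\qquad \sigma=2p+M\nu/B,$$
and let $S(z)$ be the number of neighbors of $z$ in $A$. The $p$th falling factorial moment of $S$ is at most $(tb\nu)^p$. When $S>\sigma\ge2p$, that falling factorial is at least $(S/2)^p$. Hence
$$\mathbb E(S-\sigma)_+\le\frac{(2tb\nu)^p}{\sigma^{p-1}}\le\nu(2tb)^p(B/M)^{p-1}\le\nu/4 .$$

The variables $(S-\sigma)_+$ lie in $[0,t]$. Their sum over the sampled keys therefore exceeds $2M\nu$ with probability at most
$$2^{-2M\nu/t}\le(4k)^{-2|A|}.$$
As $|Q|\le k/2$, these probabilities sum to less than $1/2$ over all $A$.

Fix a sample for which no bad event occurs. For every $A\subseteq Q$ and every set $K$ of at most $B$ keys, the number of pairs joined between them satisfies
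$$e(A,K)\le\sigma|K|+2M\nu\le2p|K|+\frac{3M|A|}{tR}.\tag{2}$$

**Geometric realization.** Let $\varphi(z)$ have first coordinate $z_1$. Its other coordinates are $\tau$ times the monomials of degree at most two other than $1,z_1,z_1^2$. Then $|\varphi(z)|^2=z_1^2+O_Z(\tau^2)$.

For $(i,j)\in Q$, let $\lambda_{i1}$ be the first coefficient of $\lambda_i$, and put
$$f(z)=(\lambda_i(z)-j)^2/\lambda_{i1}^2.$$
This is $z_1^2$ plus an affine function of $\varphi(z)$. So there is a center $x_{ij}$ with
$$|\varphi(z)-x_{ij}|^2=f(z)+\text{const}+O_Z(\tau^2).$$
The value $f(z)$ is zero on keys joined to $(i,j)$ and at least $\lambda_{i1}^{-2}$ on the others. For small $\tau>0$, the joined keys are therefore strictly closest to $x_{ij}$.

Take $h=\lfloor k/(2tR)\rfloor\ge k/(4tR)$ copies of every center, and apply the embedding principle.

**Counting.** There are $hMt$ designated pairs. Apply (2) to each of the $h$ copies of $Q$, and sum over the tiles of one table. The table covers at most $(2p+3)hM$ designated pairs.

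Thus $t/(4p+6)$ tables miss at least $hMt/2\ge Mk/(8R)$ edges. The construction has at most $M+k/2\le2M$ points, so the error is at least $1/(16R)$. ∎

**Part (a).** Take $J=p=2$, which gives dimension four, and let
$$Z=[H]\times[tH],\qquad \lambda_i(z)=iz_1+z_2,\qquad R=2tH.$$
One equation holds with probability at most $1/(tH)$, and two with probability at most $1/(tH^2)$. So we may use $a=2$ and $b=2\sqrt t$.

Choose $H=\lceil Ct^2B/k\rceil$ with $C$ large. Then $R=\Theta(t^3B/k)$, and the middle condition in (1) holds. Now let
$$t=\Big\lfloor c\min\big\{(k/(\epsilon B))^{1/3},(k^2/B)^{1/4}\big\}\Big\rfloor$$
with $c$ small. If $t=0$, the claim follows from $T_d\ge1$.

Otherwise $tR\le k/2$ and $1/(16R)>\epsilon$. The last condition in (1) holds because $t\le ck^{1/4}$. Lemma A.2 gives $T_4>t/14$, and $T_d\ge T_4$ for $d\ge4$.

**Part (b).** Choose $p$ so that $\gamma=3/(p-1)\le\delta$, and put $v=p(p-1)$. Constants in this part depend on $p$.

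Let $Z=[H]^J$ be the set of coefficient vectors, constant term first, of polynomials of degree at most $p-1$ in $v$ variables. Here $J=\binom{v+p-1}{v}$. The forms are the evaluations at the $t=u^v$ points of $[u]^v$. Their values lie in $[R]$, where $R=Ju^{p-1}H$.

By interpolation, any $p$ evaluations are linearly independent. Fixing all but $p$ suitable coefficients shows that they take prescribed values with probability at most $H^{-p}$. One evaluation does so with probability at most $1/H$. We may therefore use $a=b=Jt^{1/p}$.

Since $1/p+(p+1)/(p-1)\le1+\gamma$, we can choose $H$ so that $R=\Theta(t^{1+\gamma}B/k)$ and the middle condition in (1) holds.

Let $\mu=\min\{k/(\epsilon B),k/\sqrt B\}$, and let $t$ be the largest positive $v$th power not exceeding $c\mu^{1/(1+\gamma)}$. If there is none, then $\mu$ is bounded and $T_d\ge1$ suffices.

For small $c$ we have $tR\le k/2$ and $1/(16R)>\epsilon$. The last condition in (1) follows from $k\ge Ct^{2+1/p}\log4k$, which holds because $t\le ck^{1/(2+2\gamma)}$ and $1/p<2\gamma$. Lemma A.2 now gives $T_d=\Omega(t)=\Omega(\mu^{1-\delta})$ for all $d\ge\binom{J+2}2-2$. ∎

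### A.5 Proof of Theorem 3.4

**Lemma A.3.** In a planar cloud, let $X$ be a set of queries, and let $Y$ be a set of keys, each with at most $t$ neighbors in $X$. For $R\ge1$, one can delete $O(|X|/\sqrt R)$ queries so that, in the remaining graph between $X$ and $Y$, every component containing an edge has $O(Rt)$ queries.

*Proof.* We may assume that $1\le t\le|X|$ and that $Y$ is nonempty. Lift as in A.3, and take a shallow cutting of the query planes with $r=|X|/t$. Keep the simplices containing a lifted key, and clip them to a large box. Their $O(|X|/t)$ vertices each lie strictly above $O(t)$ planes.

The convex hull of these vertices contains all lifted keys. Triangulate its boundary to obtain a planar graph. The vertices strictly above a given plane induce a connected subgraph, because each has an increasing edge path to the face farthest above that plane.

Delete $O(|X|/(t\sqrt R))$ vertices so that all components have at most $R$ vertices. Then delete every query whose plane passes strictly below a deleted vertex. This removes $O(|X|/\sqrt R)$ queries. For each surviving query, the vertices strictly above its plane lie in one component. Each component receives $O(Rt)$ queries.

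Suppose two surviving queries share a key. Move the lifted key vertically upward to a boundary triangle. Each of the two planes passes strictly below some vertex of this triangle. Those vertices are undeleted, and they are equal or adjacent. So both queries belong to the same component. ∎

**Upper bound.** Put $\rho=\max\{2,(B/k)^{1/13}\}$. We prove the following claim.

> If a set $X$ of at most $M$ queries has at most $M$ keys in total, then for every integer $I\ge1$, $O(I)$ tables cover all edges of all but $\rho^{-I}M$ of these queries.

Let $t_i=w\rho^{-i}$. We maintain nested sets
$$\emptyset=X_{-1}\subseteq X_0\subseteq\dots\subseteq X_I,$$
with $X_0=\dots=X_I=X$ initially. The *level* of a key is the largest $i\le I$ for which it has at most $t_i$ neighbors in $X_i$. Since $t_0=w$, this is well defined. Let $Y_i$ be the keys of level $i$. After $j$ rounds, two invariants will hold:

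1. Every uncovered edge to a key in $Y_i$ has its query in $X_i$.
2. $|X_i|\le b_i$ for $0\le i\le I$, where $b_i=\rho^{2i-j}M$.

Both hold for $j=0$. Suppose $j<3I$.

For each $i$, apply Lemma A.3 to $X_i,Y_i,t_i$ with $R=C_1\rho^8$. For large $C_1$, this deletes at most $b_{i+1}/(2\rho^4)$ queries.

Call a remaining component *overfull* if it has more than $B'=C_2\rho^{13}k$ keys. Overfull components contain $O(Rt_i|Y_i|/B')$ queries in total. We bound $t_i|Y_i|$ in two cases.

- For $i<I$, each key of $Y_i$ has more than $t_{i+1}$ neighbors in $X_{i+1}$. Hence $t_i|Y_i|\le\rho kb_{i+1}$.
- For $i=I$, we have $t_I|Y_I|\le w\rho^{-I}M\le wb_{I+1}$, because $j<3I$.

For large $C_2$, overfull components thus contain at most $b_{i+1}/(2\rho^4)$ queries.

For every other component containing an edge, form a tile from its keys and those of its queries that lie outside $X_{i-1}$. The sets $Y_i$ are disjoint, and so are the sets $X_i\setminus X_{i-1}$. All these tiles together therefore form one table of block size $O(B)$.

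Let $X_i'$ consist of $X_{i-1}$ and the deleted or overfull queries at level $i$. Then $X_i'\subseteq X_i\subseteq X_{i+1}'$, so the new sets are nested and the levels of keys cannot decrease. Every query leaving $X_i$ has just had all its edges to $Y_i$ covered. This preserves the first invariant. The second follows from
$$|X_i'|\le b_{i-1}+b_{i+1}/\rho^4=2b_i/\rho^2\le b_i/\rho .$$

After $3I$ rounds, every uncovered edge has its query in $X_I$, and $|X_I|\le\rho^{-I}M$. This proves the claim.

Applying the claim to the whole cloud gives error $\epsilon$ with $O(1+\log(1/\epsilon)/\log\rho)$ tables. For exact coverage, apply Lemma 4.2 with $R=k+1$. There are $O(1)$ colors, and each group satisfies the claim with $M=O(k^3)$. Choosing $\rho^I>M$ gives $O(1+\log2k/\log\rho)$ tables. The smaller of these two bounds is the stated one.

**Lower bound.** Given $m\ge1$, set
$$g=8m,\qquad L=\lceil128m^2B/k\rceil,\qquad q=L^g,$$
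and suppose $q\le k/2$. Take a complete $L$-ary tree with leaves $1,\dots,q$. Write $|v|$ for the number of leaves below a node $v$.

For an internal node whose leaves form the interval $[a,b]$, place a key at
$$(y_1,y_2)=\big(a+b,\ (a-\tfrac12)(b+\tfrac12)\big).$$
This key lies in the halfplane $i^2-iy_1+y_2<0$ exactly when $i\in[a,b]$. Place the center of leaf $i$ sufficiently far along the inward normal of that halfplane. The keys of its $g$ ancestors are then strictly closest to it.

Take $h=\lfloor k/(2q)\rfloor$ copies of each center and $u=\lfloor k/(2g)\rfloor$ copies of each key. The embedding principle gives $hugq\ge k^2/16$ designated edges on at most $kq$ points.

Consider one tile. Let $hA$ be its number of centers. Let $\alpha_v$ be the fraction of center copies below $v$ that it contains, and let $\beta_v$ be the fraction of copies of key $v$ that it contains. The tile covers $hu\sum_v\alpha_v\beta_v|v|$ designated edges, and
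$$\sum_v\beta_v\le B/u\le L/(4m).$$

Call $v$ *dense* if $\alpha_v>1/(4m)$. If there are dense nodes, let $j$ be their greatest height, so that $A\ge L^j/(4m)$. Nodes of height $j$ contribute at most $A$ to the sum. Lower nodes contribute at most $L^{j-1}\cdot L/(4m)\le A$. Therefore
$$\sum_v\alpha_v\beta_v|v|\le2A+\frac1{4m}\sum_v\beta_v|v| .$$

Over one table, the values $A$ sum to at most $q$, and each $\beta_v$ sums to at most 1. Also $\sum_v|v|=gq$. So $m$ tables cover at most
$$hu(2mq+gq/4)=hugq/2$$
designated edges, and their error is at least $1/(32q)$.

Finally, suppose $1\le m\le c\ell/\log(2\ell B/k)$ with $c$ small. Then $\ell$ is large and $q\le2^{\ell/2}<\min\{k,1/\epsilon\}/32$. The construction applies, and its error exceeds $\epsilon$. If there is no such $m$, the bound follows from $T_2\ge1$. ∎
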